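# The Douglas–Rachford algorithm when only the sum is uniformly monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treusch and Kohlenbach obtained a rate of convergence for Tseng's algorithm from a modulus of uniform monotonicity for $A+B$, whereas their rate for the Douglas–Rachford algorithm needs a modulus for $A$ or $B$. We study what a modulus for the sum yields for the latter algorithm, with $A,B$ maximally monotone on a Hilbert space.

If the zero is interior to $\operatorname{dom}(A+B)$, there is an explicit rate which involves $A,B$ only through their sum and the usual bound on the initial distance. Its order is optimal for moduli of power type $q\ge2$. A similar rate holds under a standard constraint qualification, but its constants must in general depend on the summands.

If the sum is maximally monotone, is strictly monotone at its zero $x$, and has its domain in a closed hyperplane, then strong convergence for all decompositions is equivalent to a condition on the single set $(A+B)x$. In particular, in infinite dimensions strong convergence can fail for two subdifferentials whose sum is maximally and strongly monotone. For such sums, convergence can be arbitrarily slow in $\mathbb R^2$. In $\mathbb R^3$, no deterministic algorithm using only resolvents has a rate in terms of the modulus and a bound on a primal-dual solution.

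**Keywords:** Douglas–Rachford algorithm, sums of monotone operators, rates of convergence, strong convergence, proof mining.

**Mathematics Subject Classification:** 47H05, 47J25, 90C25, 03F10.

## 1 Introduction

A splitting algorithm solves $0\in Cx$ by way of a decomposition $C=A+B$. The problem determines $C$, while the decomposition is a choice. One would therefore like convergence theorems whose hypotheses concern $C$.

Treusch and Kohlenbach [17] analyze four splitting algorithms and obtain such a theorem for one of them: their rate for Tseng's algorithm uses a modulus of uniform monotonicity of $A+B$ at its zero. For the other three they use moduli for the summands. Two of these cases are quickly settled.

- For the forward-backward algorithm a modulus for the sum suffices. With $z_n=J_{\gamma A}(x_n-\gamma Bx_n)$, the vector $\gamma^{-1}(x_n-z_n)+Bz_n-Bx_n$ lies in $Cz_n$, and [17, Theorem 3.2] gives a rate for its convergence to $0$.
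- For the Peaceman–Rachford algorithm it does not suffice. Let $A,B$ be the subdifferentials of $|p_1|+p_1^2$ and $|p_2|+p_2^2$ on $\mathbb R^2$. The iteration is then $y\mapsto-y$ near $0$.

This paper treats the remaining case, the Douglas–Rachford algorithm. It evaluates $A$ and $B$ at different points and need never produce a point of the graph of $C$. The answer turns out to depend on the geometry of $\operatorname{dom}C$. Let $\varphi$ be a modulus for $C$ at its zero $x$.

1. **Interior zeros.** If $x\in\operatorname{int}\operatorname{dom}C$, then, for constant relaxation, the error is at most $\varepsilon$ after $O(\varphi(\varepsilon/2)^{-2})$ steps. Given a bound on the initial distance, this holds uniformly over all decompositions (Theorem 2.2). The exponent $2$ is optimal, both here and in [17, Theorem 4.3(b)] (Theorem 2.3).
2. **Boundary zeros.** Under the usual constraint qualification a similar rate holds (Corollary 3.2). It cannot be uniform over the decompositions, even when $C$ is the identity plus the normal cone of an orthant (Proposition 3.3). Uniformity returns for subdifferentials if the objective is bounded on some ball (Theorem 3.4).
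3. **One linear constraint.** Suppose that $C$ is maximally monotone, strictly monotone at $x$, and has its domain in a closed hyperplane. Then whether all decompositions give strong convergence depends only on $Cx$, and $\varphi$ is irrelevant (Theorem 4.2). In infinite dimensions, *every* continuous strongly monotone problem on a hyperplane has a decomposition for which convergence is only weak. In $\mathbb R^3$, the absence of a uniform rate extends to all deterministic resolvent algorithms (Theorem 4.7).

The closest positive results that we know place the additional monotonicity on a summand; see [2, Theorem 26.11] and [9, 14, 17]. Dao and Phan [7] let one summand compensate for the other, but they assume separate monotonicity constants.

Weak convergence of the algorithm is due to Svaiter [16]. Bùi and Combettes [4] showed that it need not be strong, and Bùi, Luo and Wang [5] showed this for two normal cones. In neither example is the sum both maximal and uniformly monotone (Remark 4.4). Arbitrarily slow convergence in infinite dimensions, without a hypothesis on the sum, was shown by Davis and Yin [8].

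When $\operatorname{dom}C$ has empty interior but lies in no closed hyperplane, we obtain sufficient conditions only.

### 1.1 Basic Notions and Propositions

Throughout, $\mathcal H$ is a real Hilbert space, $J_A=(\mathrm{Id}+A)^{-1}$, $N_D$ is the normal cone operator of $D$, and $t_+=\max\{t,0\}$. We use standard facts on monotone operators from [2].

A *decomposition* of $C$ is a pair of maximally monotone operators with $A+B=C$. If $C$ is maximally monotone, the inclusion $\operatorname{gra}C\subseteq\operatorname{gra}(A+B)$ already gives equality.

Let $\gamma>0$ and let $(\lambda_n)\subseteq[0,2]$ satisfy $\sigma_n:=\sum_{i\le n}\lambda_i(2-\lambda_i)\to\infty$. The Douglas–Rachford algorithm is
$$x_n=J_{\gamma B}y_n,\qquad z_n=J_{\gamma A}(2x_n-y_n),\qquad y_{n+1}=y_n+\lambda_n(z_n-x_n).$$
We put
$$u_n=\gamma^{-1}(y_n-x_n)\in Bx_n,\qquad w_n=\gamma^{-1}(2x_n-y_n-z_n)\in Az_n,\qquad r_n=\|x_n-z_n\|,$$
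so that $\gamma(u_n+w_n)=x_n-z_n$. We always fix $x\in\operatorname{zer}C$, some $u\in Bx$ with $-u\in Ax$, and $d>0$ with
$$\|y_0-y\|\le d,\qquad\text{where } y=x+\gamma u.$$

**Definition 1.1** (cf. [12, 17]). A function $\varphi:(0,\infty)\to(0,\infty)$ is a *modulus for $C$ at $x$* if
$$\forall t>0\ \forall(p,c)\in\operatorname{gra}C\ \big(t\le\|p-x\|\le d\ \to\ \langle p-x,c\rangle\ge\varphi(t)\big).$$
We call $C$ *strictly monotone at $x$* if $\langle p-x,c\rangle>0$ whenever $c\in Cp$ and $p\ne x$.

**Proposition 1.2** ([2, Theorems 5.15 and 26.11], [17, Section 4]). *The maps $y_n\mapsto y_{n+1}$ are nonexpansive and fix $y$. The sequence $(r_n)$ is nonincreasing, $\sigma_nr_n^2\le d^2$, and $(x_n)$ converges weakly to a zero of $C$.*

**Lemma 1.3.**

*(i) The numbers $\|x_n-x\|$ and $\gamma\|w_n+u\|$ are at most $d$.*

*(ii) $g_n:=\langle x_n-x,u_n-u\rangle+\langle z_n-x,w_n+u\rangle\le dr_n/\gamma$.*

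*(iii) If $\beta\in Bp$ and $c-\beta\in Ap$, then*
$$\langle x_n-p,c\rangle\le\big(\gamma^{-1}(\|x_n-p\|+d)+\|c\|+\|\beta-u\|\big)r_n.$$

*(iv) If $0\in Aa$, $0\in Bb$ and $y_0=b$, then $\|x_n-b\|\le2n\|a-b\|$.*

*Proof.* (i) holds because resolvents, their complements and their reflections are nonexpansive.

(ii) Expanding gives $\gamma g_n=\langle y_n-y,x_n-z_n\rangle-r_n^2$.

(iii) By monotonicity,
$$\begin{aligned}0&\le\langle x_n-p,u_n-\beta\rangle+\langle z_n-p,w_n-c+\beta\rangle\\&=\langle x_n-p,u_n+w_n-c\rangle-\langle x_n-z_n,w_n-c+\beta\rangle.\end{aligned}$$
Now apply (i).

(iv) We have $x_0=b$ and $r_0=\|b-J_{\gamma A}b\|\le\|a-b\|$. Also $\|x_n-x_0\|\le\|y_n-y_0\|\le2nr_0$. □

## 2 Zeros in the Interior of the Domain

A monotone operator is bounded near each interior point of its domain. So if $x\in\operatorname{int}\operatorname{dom}C$, there are $\rho,M>0$ such that
$$(\Diamond_1)\qquad\forall p\ \big(\|p-x\|\le\rho\ \to\ \exists c\in Cp\ \ \|c\|\le M\big).$$
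This gives no bound on the summands. For instance, $\mathrm{Id}=(\frac12\mathrm{Id}+K)+(\frac12\mathrm{Id}-K)$ for every bounded skew operator $K$.

### 2.1 A Rate of Convergence from the Sum

Although $C$ does not control the values of $A$, it does control the products $\langle p-p',\alpha-\alpha'\rangle$ with $\alpha\in Ap$ and $\alpha'\in Ap'$. The next lemma uses only such products to transfer information from one ray to a neighbouring ray. Its barycentric computation is the one familiar from the extension theorem of Debrunner and Flor [10].

**Lemma 2.1.** *Let $A,B$ be monotone with $0\in A0\cap B0$, and let $C=A+B$ satisfy $(\Diamond_1)$ at $x=0$. Let $0<\varepsilon\le\rho/2$, $\|b\|>\varepsilon$ and $p=\varepsilon b/(2\|b\|)$. If $w\in Aa$ and $r:=\|a-b\|\le\varepsilon/2$, then*
$$\langle p,\alpha\rangle\le\tfrac12\langle a,w\rangle+6Mr\qquad\text{for all }\alpha\in Ap.$$

*Proof.* Put $s=\varepsilon/\|b\|<1$. Monotonicity gives $\langle a,w\rangle\ge0$ and
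$$\langle\tau a,\alpha'\rangle\le\tau\langle a,w\rangle\qquad(0<\tau<1,\ \alpha'\in A(\tau a)).\tag{2.1.1}$$
With $\tau=s/2$, this settles the case $r=0$.

For $r>0$ put
$$p_1=sa,\qquad p_2=\frac{\varepsilon(b-a)}r,\qquad\theta=\frac{sr}{2\varepsilon}\le\frac14.$$
Then $p=\frac12p_1+\theta p_2$, $\|p_1\|\le\frac32\varepsilon$ and $\|p_2\|=\varepsilon$. By $(\Diamond_1)$ there are $\alpha_i\in Ap_i$ and $\beta_i\in Bp_i$ with $\|\alpha_i+\beta_i\|\le M$. Since $B$ is monotone,
$$\langle p_2,\alpha_2\rangle\le M\varepsilon,\qquad\langle p_1-p_2,\alpha_1-\alpha_2\rangle\le2M\|p_1-p_2\|\le5M\varepsilon.\tag{2.1.2}$$

Add the inequalities $\langle p_i-p,\alpha\rangle\le\langle p_i-p,\alpha_i\rangle$ with weights $\frac12$ and $\theta$. The left side becomes $(\frac12-\theta)\langle p,\alpha\rangle$. On the right side insert
$$p_1-p=(\tfrac12-\theta)p_1+\theta(p_1-p_2),\qquad p_2-p=(\tfrac12-\theta)p_2+\tfrac12(p_2-p_1).$$
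After division by $\frac12-\theta$ we obtain
$$\langle p,\alpha\rangle\le\tfrac12\langle p_1,\alpha_1\rangle+\theta\langle p_2,\alpha_2\rangle+\frac{\theta}{1-2\theta}\langle p_1-p_2,\alpha_1-\alpha_2\rangle.$$
By (2.1.1), (2.1.2) and $\theta\le r/(2\varepsilon)$, this is at most $\frac12\langle a,w\rangle+\frac12Mr+5Mr$. □

**Theorem 2.2.** *Let $C$ satisfy $(\Diamond_1)$ and have a modulus $\varphi$ at $x$. Then, for every decomposition of $C$ and all $0<\varepsilon\le\rho/2$,*
$$\sigma_n\ge\left(\frac{d\,(d/\gamma+6M)}{\varphi(\varepsilon/2)}\right)^2\quad\to\quad\|x_n-x\|\le\varepsilon.$$

*Proof.* Passing to $A(\cdot+x)+u$ and $B(\cdot+x)-u$, we may assume $x=u=0$.

Suppose that $\|x_n\|>\varepsilon$, and let $p=\varepsilon x_n/(2\|x_n\|)$. Choose $\alpha\in Ap$ and $\beta\in Bp$ with $\|\alpha+\beta\|\le M$. As $\|p\|=\varepsilon/2\le d$,
$$\varphi(\varepsilon/2)\le\langle p,\alpha+\beta\rangle\le M\varepsilon/2.$$
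Proposition 1.2 now gives $r_n\le\varphi(\varepsilon/2)/(d/\gamma+6M)\le\varepsilon/12$.

Apply Lemma 2.1 with $b=x_n$ twice: to $A$ with $(a,w)=(z_n,w_n)$, and to $B$ with $(a,w)=(x_n,u_n)$. With Lemma 1.3(ii) this yields
$$\varphi(\varepsilon/2)\le\tfrac12g_n+6Mr_n\le\Big(\frac d{2\gamma}+6M\Big)r_n<\varphi(\varepsilon/2),$$
a contradiction. □

### 2.2 Optimality of the Rate

We use an averaged shift, a known source of lower bounds for Krasnoselskii–Mann iterations (see [6]). Here it delays the arrival of mass at one nonlinear coordinate.

**Theorem 2.3.** *Let $\psi:\mathbb R\to\mathbb R$ be odd, continuous and nondecreasing, with $0<\psi(t)\le t/2$ for $t>0$. Put $\varphi_0(t)=t\psi(t)$ and let $\gamma=\lambda_n=1$. For each $0<\varepsilon\le1/25$ there are maximally monotone $A,B$ on $\mathbb R\oplus\ell^2$ and a starting point with the following properties:*

- *$x=u=0$ and $d=1$;*
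- *$(\Diamond_1)$ holds with $\rho=1$ and $M=4$;*
- *$t\mapsto\varphi_0(t/2)$ is a modulus at $0$ for both $B$ and $A+B$;*
- *$\|x_n\|\ge\varepsilon$ for some $n\ge(810\,\varphi_0(\varepsilon))^{-2}$.*

*Proof.* Put $\delta=\varphi_0(\varepsilon)$, $\kappa=\sqrt\delta/\varepsilon<1$, $m=\lfloor1/(405\delta)\rfloor\ge1/(810\delta)$ and $n=m^2$.

*The operators.* Let
$$B(s,v)=\{\psi(s)\}\times\big(v+\partial\|\cdot\|(v)\big).$$
For $p=(s,v)$, $\beta\in Bp$ and $\beta_0\in B0$ we have
$$\langle p,\beta-\beta_0\rangle\ge s\psi(s)+\|v\|^2\ge\varphi_0(\|p\|/2).$$
Let $S$ be the left shift on $\ell^2$. Let $A_0$ be the maximally monotone operator whose reflected resolvent is the nonexpansive linear map
$$(s,v)\mapsto\big(\sqrt{1-\kappa^2}\,s-\kappa v(0),\,-Sv\big).$$
Put $A=(A_0^{-1}+N_U)^{-1}$, where $U$ is the closed unit ball. Then $A$ is maximally monotone with range in $U$, hence with full domain, and $0\in A0$. The assertions about $(\Diamond_1)$ and the modulus follow.

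The graph of $A$ contains every $(z,w)\in\operatorname{gra}A_0$ with $\|w\|\le1$. By Lemma 1.3(i), the pairs $(A,B)$ and $(A_0,B)$ therefore generate the same sequences when $\|y_0\|\le1$.

*The iteration.* Let $y_0=(0,v_0)$, where $v_0(k)=(5m)^{-1/2}$ if $|k-n/2|\le2m$ and $v_0(k)=0$ otherwise. Then $\|y_0\|\le1$. Write $y_j=(s_j,v_j)$ and $\chi=(\mathrm{Id}+\psi)^{-1}$. We get $x_j=(\chi(s_j),0)$ and
$$v_{j+1}=\tfrac12(v_j+Sv_j),\qquad s_{j+1}=G(s_j)+\tfrac12\kappa v_j(0),$$
where
$$G(s)=\tfrac12s+\tfrac12\sqrt{1-\kappa^2}\,\big(s-2\psi(\chi(s))\big).$$
The expression in the last bracket is a reflected resolvent and so is $1$-Lipschitz. Hence $G$ is nondecreasing. Since $G(0)=0$, all $s_j$ are nonnegative.

Let $s^*=\varepsilon+\psi(\varepsilon)\le\frac32\varepsilon$. For $0\le s\le s^*$,
$$G(s)\ge s-\tfrac12\kappa^2s-\psi(\varepsilon)\ge s-2\delta/\varepsilon.$$
Moreover $v_j(0)=\sum_k2^{-j}\binom jkv_0(k)$. For $n-m\le j\le n$, Chebyshev's inequality gives
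$$v_j(0)\ge\tfrac89(5m)^{-1/2}\ge8\sqrt\delta.$$
For these $j$ we conclude that $s_{j+1}\ge\min\{s_j,s^*\}+2\delta/\varepsilon$. Finally, $2m\delta/\varepsilon\ge1/(405\varepsilon)\ge s^*$. Hence $s_n\ge s^*$, which means $\|x_n\|\ge\varepsilon$. □

For $q\ge2$, take $\psi(t)=\frac12\min\{t,t^{q-1}\}$ for $t\ge0$. The worst-case order for moduli of power type $q$ is then exactly $\varepsilon^{-2q}$. Since the modulus belongs to $B$ itself, the example also shows that the exponent in [17, Theorem 4.3(b)] cannot be lowered.

## 3 Zeros on the Boundary of the Domain

### 3.1 A Rate from a Bound on the Summands

The following hypothesis is a local form of the bound $\xi$ with which sums are treated in [13]:
$$(\Diamond_2)\quad\forall(p,c)\in\operatorname{gra}C\ \Big(\|p-x\|\le d\wedge\|c\|\le\eta\to\exists\beta\in Bp\ \big(c-\beta\in Ap\wedge\|\beta-u\|\le\xi\big)\Big).$$

**Theorem 3.1.** *Let $C=A+B$ be maximally monotone with a modulus $\varphi$ at $x$, and let $(\Diamond_2)$ hold for some $\eta,\xi>0$. Put $L=2d/\gamma+\eta+\xi$. Then for all $\varepsilon>0$*
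$$\sigma_n>\left(\frac{dL}{\min\{\varphi(\varepsilon/2),\,\eta\varepsilon/4\}}\right)^2\quad\to\quad\|x_n-x\|\le\varepsilon.$$

*Proof.* Let $\delta=dL/\sqrt{\sigma_n}$, so that $Lr_n\le\delta<\min\{\varphi(\varepsilon/2),\eta\varepsilon/4\}$. Suppose that $\Delta:=\|x_n-x\|>\varepsilon$. Put
$$t=\Delta^2/(4\delta),\qquad p=J_{tC}x_n,\qquad c=(x_n-p)/t\in Cp.$$
Both $\|p-x\|$ and $\|x_n-p\|$ are at most $\Delta\le d$. In particular $\|c\|\le4\delta/\Delta\le\eta$.

By $(\Diamond_2)$ and Lemma 1.3(iii), $\|x_n-p\|^2\le tLr_n\le\Delta^2/4$. Therefore $\|p-x\|\ge\varepsilon/2$, and
$$\varphi(\varepsilon/2)\le t^{-1}\langle p-x,x_n-p\rangle\le\Delta^2/(4t)=\delta,$$
a contradiction. □

**Corollary 3.2.** *Let $A,B$ be maximally monotone and $C=A+B$.*

*(a) Suppose that $W=\operatorname{cone}(\operatorname{dom}A-\operatorname{dom}B)$ is a closed linear subspace and that $C$ has a modulus at $x$. Then Theorem 3.1 applies with $\eta=1$ and some $\xi$.*

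*(b) Suppose that $C$ is maximally and strongly monotone. Then Theorem 3.1 applies to $(A-v,B)$ for all $v$ in an open dense subset of $\mathcal H$.*

*Proof.* (a) The assumption on $W$ makes $C$ maximally monotone [2, Theorem 25.3]. The rest is the usual uniform boundedness argument.

Both domains lie in $x+W$. By maximality, the values of $A$ and $B$ are invariant under translation by $W^\perp$, so in $(\Diamond_2)$ we may choose $\beta\in W$. For fixed $a^*\in Aa$ and $b^*\in Bb$, monotonicity gives
$$\langle b-a,\beta\rangle\le\langle b-p,b^*\rangle+\langle a-p,a^*-c\rangle.$$
The right side is bounded for $\|p-x\|\le d$ and $\|c\|\le1$. The chosen vectors $\beta$ thus form a weakly bounded, hence bounded, subset of $W$.

(b) The map $C^{-1}$ is everywhere defined and Lipschitz. Let $E_k$ be the set of all $v$ for which there is $\beta\in B(C^{-1}v)$ with $v-\beta\in A(C^{-1}v)$ and $\|\beta\|\le k$. These sets cover $\mathcal H$. They are closed, since maximally monotone graphs are sequentially strong-weak closed. By Baire's theorem $\bigcup_k\operatorname{int}E_k$ is dense. For $v$ in this union, $(A-v,B)$ satisfies $(\Diamond_2)$. □

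### 3.2 Dependence on the Decomposition

If $\operatorname{dom}C$ has interior points, Corollary 3.2(a) covers every decomposition. Nevertheless, Theorem 2.2 does not extend to boundary zeros.

**Proposition 3.3.** *Let $D=[0,\infty)^3$ and $C=\mathrm{Id}+N_D$. For each $0<\tau\le1$ there are a decomposition of $C$ with $0\in A0\cap B0$ and a point $y_0$ with $\|y_0\|\le2$ such that, for all $\gamma$ and $(\lambda_n)$,*
$$\|x_n\|\ge1-3n\tau.$$

*Proof.* Let $a=(1,0,-\tau)$, $b=(1,-\tau,0)$ and
$$K=\begin{pmatrix}0&\tau^{-1}&-\tau^{-1}\\-\tau^{-1}&0&-\tau^{-2}\\\tau^{-1}&\tau^{-2}&0\end{pmatrix}.$$
Then $K$ is skew, $Ka=(1,0,\tau^{-1})$ and $-Kb=(1,\tau^{-1},0)$. Hence $Ka-a/2$ and $-Kb-b/2$ belong to $D$.

Put $D_A=\{p:p_1,p_2\ge0\}$, which contains $a$, and $D_B=\{p:p_3\ge0\}$, which contains $b$. Consider the sets
$$\{(p,\tfrac12p+Kp+\nu):p\in D,\ \nu\in N_{D_A}p\}\cup\{(a,0)\},$$
$$\{(p,\tfrac12p-Kp+\nu):p\in D,\ \nu\in N_{D_B}p\}\cup\{(b,0)\}.$$
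The first is monotone because
$$\langle p-a,\tfrac12p+Kp+\nu\rangle=\tfrac12\|p\|^2+\langle Ka-\tfrac12a,p\rangle+\langle p-a,\nu\rangle\ge0.$$
The second is monotone for the same reason.

Let $A,B$ be maximally monotone extensions of these sets. As $N_{D_A}+N_{D_B}=N_D$, their sum extends $C$ and so equals $C$. Now take $y_0=b$ and apply Lemma 1.3(iv). □

This cannot happen for subdifferentials.

**Theorem 3.4.** *Let $A=\partial f$ and $B=\partial g$ with $f,g$ proper, convex and lower semicontinuous, and let $A+B$ have a modulus $\varphi$ at $x$. Suppose that $k=f+g$ satisfies $k\le k(x)+M$ on the open ball of radius $2\rho$ about some point $o$. Then $\|x_n-x\|\le\varepsilon$ whenever*
$$\sigma_n>d^2\max\left\{\frac{d/\gamma+2M/\rho}{\varphi(\varepsilon/4)},\ \frac{2(\|o-x\|+d)}{\rho\varepsilon}\right\}^2.$$

*Proof.* The functions $\tilde f=f-f(x)+\langle u,\cdot-x\rangle$ and $\tilde g=g-g(x)-\langle u,\cdot-x\rangle$ are nonnegative and have sum $k-k(x)$. So each is at most $M$ on the ball. The subgradient inequalities give $\tilde f(z_n)+\tilde g(x_n)\le g_n$.

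Suppose that $\|x_n-x\|>\varepsilon$. Then $x_n$ is not a zero, so $r_n>0$. With $s=r_n/(r_n+\rho)$ and $o'=o+\rho(x_n-z_n)/r_n$, put
$$p=(1-s)x_n+so=(1-s)z_n+so'.$$
This point is interior to $\operatorname{dom}f$ and to $\operatorname{dom}g$, and $\|p-x_n\|<\varepsilon/2$. By convexity,
$$k(p)-k(x)\le g_n+2Ms\le(d/\gamma+2M/\rho)r_n<\varphi(\varepsilon/4).$$

Let $p'\in[x,p]$ have distance $\varepsilon/4$ from $x$. It is also interior to both domains, so there is $c\in(A+B)p'$. Since $\|p-x\|>\varepsilon/2$,
$$k(p)-k(x)\ge k(p)-k(p')\ge\langle p-p',c\rangle\ge\langle p'-x,c\rangle\ge\varphi(\varepsilon/4),$$
a contradiction. □

## 4 Sums with a Linear Constraint

### 4.1 An Exact Criterion for Strong Convergence

**Definition 4.1.** For $x\in\operatorname{zer}C$ put
$$\mathfrak s(e)=\sup\{\langle c,e\rangle:c\in Cx,\ \|c\|\le1\}.$$
The zero $x$ is *asymptotically sharp* if $\liminf_k\mathfrak s(e_k)>0$ for every weakly null sequence $(e_k)$ of unit vectors.

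This holds, for example, if $Cx$ contains a closed subspace of finite codimension. It fails if $(Cx)^\perp$ has infinite dimension.

**Theorem 4.2.** *Let $C$ be maximally monotone and strictly monotone at its zero $x$, and let $\operatorname{dom}C$ lie in a closed affine hyperplane $V$. The following are equivalent:*

*(i) $x$ is asymptotically sharp.*

*(ii) $x_n\to x$ for every decomposition of $C$ and all $\gamma$, $(\lambda_n)$ and $y_0$.*

*If (i) fails, there is a single decomposition, with $B=N_V$, such that for all $\gamma$ and $(\lambda_n)$ the inequality $\inf_n\|x_n-x\|\ge1/3$ holds on a nonempty open set of starting points.*

The path in the proof follows quarter circles, as in Hundal's example [11], and the use of rapidly decreasing weights goes back to Baillon [1]. The new step is to lift this path slightly off $V$. There it governs the resolvent of $A$ but has no effect on $A+N_V$.

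*Proof.* Assume (i). By Proposition 1.2, $x_n\rightharpoonup x$. The weakly compact sets
$$K_j=\{\alpha+\beta:\alpha\in Ax,\ \beta\in Bx,\ \|\alpha\|,\|\beta\|\le j\}$$
cover the closed convex set $Cx$. By Baire's theorem, some $K_j$ contains a relative neighbourhood of a point $c_0\in Cx$. So there is $\theta\in(0,1]$ with $(1-\theta)c_0+\theta c\in K_j$ for all $c\in Cx$ with $\|c\|\le1$.

Lemma 1.3(iii) with $p=x$ gives a constant $L$ such that $\langle x_n-x,\cdot\rangle\le Lr_n$ on $K_j$. Hence
$$\theta\,\mathfrak s(x_n-x)\le Lr_n+|\langle x_n-x,c_0\rangle|\to0.$$
If a subsequence of $(x_n-x)$ stayed away from $0$, its normalization would contradict (i). This proves (ii).

Now suppose that (i) fails. We may assume $x=0$ and $V=\nu^\perp$ with $\|\nu\|=1$. The function $\mathfrak s$ is nonnegative, sublinear and $1$-Lipschitz.

*Step 1: the path.* Let $\alpha_0=1/4$ and $\alpha_{j+1}=\alpha_j^4$. Divide $\mathbb N$ into consecutive blocks, where block $k\ge0$ has $m_k=2^{k+3}$ elements. Choose an orthonormal sequence $(e_k)$ in $V$ such that
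$$\mathfrak s(e_k)\le\alpha_{j+1}\quad\text{for all }j\text{ in the blocks }0,\dots,k.\tag{4.2.1}$$
To obtain $e_k$, take a sufficiently late term of a weakly null sequence of unit vectors on which $\mathfrak s\to0$. Project it onto $\{\nu,e_0,\dots,e_{k-1}\}^\perp$ and normalize.

For each $k$, divide the right angle from $e_k$ to $e_{k+1}$ into $m_k$ equal angles. Starting from $p_0=e_0$, let $p_{j+1}$ be the orthogonal projection of $p_j$ onto the next of the resulting rays. For $j$ in block $k$, the segment $I_j=[p_j,p_{j+1}]$ lies in the quadrant spanned by $e_k$ and $e_{k+1}$. Every point of every segment has norm at most $1$ and at least
$$\prod_k\cos\Big(\frac\pi{2m_k}\Big)^{m_k}\ge1-\sum_k\frac{\pi^2}{8m_k}>\frac23.$$

Let $a_j$ be the unit vector in the direction of $p_j-p_{j+1}$. If $j$ is in block $k$ and $p_{j+1}$ has direction $\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1}$, then $a_j=\sin\vartheta\,e_k-\cos\vartheta\,e_{k+1}$. Consequently $\langle a_j,p_{j+1}\rangle=0$, and $\langle a_j,p_i\rangle\le0$ for all $i>j$.

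Define the convex differentiable function
$$h(\zeta)=\tfrac12\sum_j\alpha_j\langle a_j,\zeta\rangle_+^2\le\tfrac12\|\zeta\|^2,$$
and the lifted path $S=\bigcup_jS_j$, where $S_j=I_j+\alpha_{j+1}\nu$. At a point $\zeta=p_{j+1}+sa_j+\alpha_{j+1}\nu$ of $S_j$, the terms of $h$ with index below $j$ have zero gradient. Thus
$$\|\nabla h(\zeta)-\alpha_jsa_j\|\le\sum_{i>j}\alpha_i\le2\alpha_{j+1}.\tag{4.2.2}$$

*Step 2: the decomposition.* We claim that for each $(p,c)\in\operatorname{gra}C$ there is $q=q(p,c)\ge0$ with
$$\langle p-\zeta,c-\nabla h(\zeta)\rangle+q\,\alpha_{j+1}\ge0\qquad(j\in\mathbb N,\ \zeta\in S_j).\tag{4.2.3}$$

If $p\ne0$, the first term tends to $\langle p,c\rangle>0$ as $j\to\infty$, uniformly on $S_j$. A large $q$ takes care of the finitely many remaining segments.

If $p=0$, then $c/(1+\|c\|)\in C0$ by convexity. So (4.2.1) gives
$$\langle\zeta,c\rangle\le(1+\|c\|)\,\mathfrak s(\zeta)\le3(1+\|c\|)\alpha_{j+1}.$$
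Since $\langle\zeta,\nabla h(\zeta)\rangle\ge0$, the claim follows in this case too.

Consider the set
$$\{(p,\,c-q(p,c)\nu):(p,c)\in\operatorname{gra}C\}\ \cup\ \{(\zeta,\nabla h(\zeta)):\zeta\in S\}.$$
Its first part is monotone because $\operatorname{dom}C\perp\nu$, and its second part because $h$ is convex. The mixed inequalities are (4.2.3). Let $A$ be a maximally monotone extension. Then $A+N_V$ extends $C$ and so equals $C$.

*Step 3: the iteration.* The only property of $A$ used here, besides maximal monotonicity, is that $\nabla h(\zeta)\in A\zeta$ on $S$. Let $T_\lambda$ denote one step with relaxation parameter $\lambda$. On $V$ it is given by $T_\lambda p=p+\lambda(J_{\gamma A}p-p)$.

Consider $j$ with $\gamma\alpha_j\le1$, and put $\beta_j=\gamma\alpha_j/(1+\gamma\alpha_j)\in[\gamma\alpha_j/2,\,1/2]$. For $p=p_{j+1}+sa_j\in I_j$ let
$$\zeta=p_{j+1}+(1-\beta_j)sa_j+\alpha_{j+1}\nu\in S_j.$$
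By (4.2.2), $\|\zeta+\gamma\nabla h(\zeta)-p\|\le(1+2\gamma)\alpha_{j+1}$. The same bound therefore holds for $\|J_{\gamma A}p-\zeta\|$, and so
$$\big\|T_\lambda p-\big(p_{j+1}+(1-\lambda\beta_j)sa_j\big)\big\|\le2\lambda(1+\gamma)\alpha_{j+1}.\tag{4.2.4}$$

We define a comparison sequence $(\hat y_n)$ on the path, starting at $\hat y_0=p_{j_0}$. In phase $j$ it moves along $I_j$ by the rule $s\mapsto(1-\lambda_n\beta_j)s$. As soon as the parameters $\lambda_n$ used in this phase have sum at least $\alpha_j^{-2}$, we replace the point reached by $p_{j+1}$ and begin phase $j+1$. Each phase ends because $\sum\lambda_n=\infty$.

By (4.2.4), the errors $\|T_{\lambda_n}\hat y_n-\hat y_{n+1}\|$ in phase $j$ add up to at most
$$2(1+\gamma)(\alpha_j^{-2}+2)\alpha_j^4+\exp\big(-\gamma/(2\alpha_j)\big).$$
This is summable in $j$. Choose $j_0$ so large that $\gamma\alpha_{j_0}\le1$ and the total error is at most $1/6$.

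If $\|y_0-p_{j_0}\|<1/6$, nonexpansivity gives $\|y_n-\hat y_n\|\le1/3$ for all $n$. Now $x_n$ is the projection of $y_n$ onto $V$, while $\hat y_n\in V$ has norm above $2/3$. Hence $\|x_n\|\ge1/3$. □

To obtain examples from convex minimization, we use the following version of Step 2.

**Lemma 4.3.** *Let $V=\nu^\perp$. Let $k$ be convex and lower semicontinuous with $\operatorname{dom}k\subseteq V$ and $k(0)=0$. Let $F$ be convex and continuous with $0\le F\le k$. Let $S\subseteq\{\zeta:\langle\zeta,\nu\rangle>0\}$ satisfy*
$$\sup_{\zeta\in S}\frac{k(p)+\langle c,\zeta-p\rangle}{\langle\zeta,\nu\rangle}<\infty\qquad\text{for all }(p,c)\in\operatorname{gra}\partial k.\tag{4.3.1}$$
*Then there is a proper, convex, lower semicontinuous $f$ such that $\partial f+N_V=\partial k$, $0\in\partial f(0)$, and $\partial F(\zeta)\subseteq\partial f(\zeta)$ for $\zeta\in S$.*

*For $k=\frac12\|\cdot\|^2$ on $V$, condition (4.3.1) holds whenever $S$ is bounded and all sequences in $S$ with $\langle\zeta_i,\nu\rangle\to0$ are weakly null.*

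*Proof.* Let $q(p,c)$ be an upper bound in (4.3.1). Let $f$ be the supremum of $F$ and all the affine functions
$$\zeta\mapsto k(p)+\langle c,\zeta-p\rangle-q(p,c)\langle\zeta,\nu\rangle.$$
These functions are nonpositive on $S$. So $f\ge F$ with equality on $S$, which gives the inclusion of subdifferentials.

On $V$ we have $f\le k$. Hence $f(0)=0=\min f$. Also $f(p)=k(p)$ and $c-q(p,c)\nu\in\partial f(p)$ for each $(p,c)\in\operatorname{gra}\partial k$. Thus $\partial f+N_V$ extends, and so equals, $\partial k$.

In the quadratic case $c=p+\tau\nu$ for some $\tau$, and the numerator in (4.3.1) is
$$\big(\langle p,\zeta\rangle-\tfrac12\|p\|^2\big)+\tau\langle\zeta,\nu\rangle.$$
The bracket is bounded on $S$, and it is nonpositive when $\langle\zeta,\nu\rangle$ is small enough. □

**Corollary to Theorem 4.2.** *Let $\dim\mathcal H=\infty$ and let $V$ be a closed linear hyperplane. For every continuous strongly monotone $G:\mathcal H\to\mathcal H$, the operator $C=G+N_V$ has a decomposition with the last property in Theorem 4.2. For $G=\mathrm{Id}$, both summands can be chosen to be subdifferentials.*

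*Proof.* The operator $C$ is maximally and strongly monotone. At its zero we have $Cx=V^\perp$, so the zero is not asymptotically sharp. For $G=\mathrm{Id}$, replace Step 2 by Lemma 4.3 with $F=h$. □

By Corollary 3.2(b), each of these decompositions converges strongly, with a rate, after a suitable arbitrarily small change of the right-hand side.

**Remark 4.4.** In the example of [4] one has $A+B=B$. So the sum is not uniformly monotone, since otherwise [2, Theorem 26.11] would give strong convergence. If a sum of two normal cone operators is maximally and uniformly monotone, then its domain is $\{x\}$ and $Cx=\mathcal H$. Convergence is then strong by Theorem 4.2.

### 4.2 Lower Bounds in Finite Dimensions

In finite dimensions convergence is always strong, and the question is its speed. We first obtain a converse to Theorem 3.4.

**Corollary 4.5.** *Let $2\le\dim\mathcal H<\infty$, and let $k$ be proper, convex and lower semicontinuous with a unique minimizer. The following are equivalent:*

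*(i) For all $d$, $\gamma$ and $(\lambda_n)$, one rate of convergence is valid for all decompositions of $\partial k$ into two subdifferentials.*

*(ii) $\operatorname{dom}k$ has nonempty interior.*

*Proof.* Assume (ii). Then $k$ is bounded on some ball, and $\partial k$ has a modulus at its zero by compactness. Moreover, $\partial f+\partial g=\partial k$ forces $f+g=k$ up to a constant. So Theorem 3.4 gives (i).

If (ii) fails, we may assume $k(0)=0=\min k$ and $\operatorname{dom}k\subseteq V=\nu^\perp$ with $\|\nu\|=1$. Take a unit vector $e\in V$ and $\tau>0$. Apply Lemma 4.3 with $F=0$ and $S=\{e+\tau\nu\}$. For $y_0=e$ we may take $d=1$, and Lemma 1.3(iv) gives $\|x_n\|\ge1-2n\tau$. As $\tau$ is arbitrary, (i) fails. □

Even a single decomposition can be arbitrarily slow. We use the iteration for a line and an epigraph, which was studied in [3].

**Proposition 4.6.** *Let $1\ge\varepsilon_0>\varepsilon_1>\dots$ tend to $0$, and let $V=\mathbb R\times\{0\}\subseteq\mathbb R^2$. There is a decomposition $\mathrm{Id}+N_V=\partial f+N_V$ for which the iteration with $\gamma=\lambda_n=1$ and $y_0=(1,0)$ satisfies $\|x_n\|\ge\varepsilon_n$ for all $n$.*

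*Proof.* Choose an odd, continuous, strictly increasing function $h'$ with $h'(s)\le s$ for $s\ge0$ and $h'(\varepsilon_{n+1})\le\varepsilon_n-\varepsilon_{n+1}$ for all $n$. Let $h$ be its primitive with $h(0)=0$.

For the pair $(N_{\operatorname{epi}h},N_V)$, the iterates are $y_n=(s_n,\tau_n)$, $x_n=(s_n,0)$ and $z_n=(s_{n+1},h(s_{n+1}))$, where
$$s_n=s_{n+1}+\tau_{n+1}h'(s_{n+1}),\qquad\tau_{n+1}=\tau_n+h(s_{n+1}).$$
Here $s_n>0$, and $0\le\tau_n\le1$ because $\|y_n\|\le1$. It follows that $z_n\to0$.

If $s_{n+1}<\varepsilon_{n+1}$, then $s_n<\varepsilon_{n+1}+h'(\varepsilon_{n+1})\le\varepsilon_n$. By induction, $s_n\ge\varepsilon_n$ for all $n$.

Apply Lemma 4.3 in the quadratic case, with $F(s,t)=(h(s)-t)_+$ and $S=\{z_n:n\in\mathbb N\}$. We have
$$w_n=\tau_{n+1}\big(h'(s_{n+1}),-1\big)\in\partial F(z_n)\subseteq\partial f(z_n).$$
So $(\partial f,N_V)$ generates the same sequences. □

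No other algorithm based on resolvents restores a uniform rate. Let $V=\mathbb R^2\times\{0\}\subseteq\mathbb R^3$, and let $B=N_V$ be known. A *deterministic resolvent algorithm with $N$ calls* successively chooses $v_i\in\mathbb R^3$ and $\gamma_i>0$, as arbitrary functions of the earlier answers, and receives $J_{\gamma_iA}v_i$. After $N$ calls it returns a point $\hat x$. We argue with a resisting oracle in the sense of Nemirovski and Yudin [15].

**Theorem 4.7.** *For every $N$ and every such algorithm, there are $x\in V$ with $\|x\|\le2$ and a convex $f:\mathbb R^3\to\mathbb R$ such that*
$$\partial f+N_V=\mathrm{Id}-x+N_V,\qquad0\in\partial f(x),$$
*and the output for $A=\partial f$ satisfies $\|\hat x-x\|\ge1$.*

*Proof.* Write $s$ and $t$ for the second and third coordinates of $\zeta\in\mathbb R^3$. We construct finite convex functions $F_n\ge0$, depending only on $(s,t)$, and nondegenerate compact intervals $I_n\subseteq[0,1]$ such that:

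(a) $F_n(s,0)\le(\frac12-2^{-n-1})(s-s^*)^2$ for all $s\in\mathbb R$ and $s^*\in I_n$;

(b) for $A=\partial F_n$, the first $n$ answers lie in $\{t>0\}$.

Each answer is the minimizer of the function plus a quadratic. It is therefore unchanged if we increase the function while keeping its value at that answer.

Start with $F_0=0$ and $I_0=[0,1]$. Given $F_n$, let $(v,\gamma)$ be the next query, and put $Q=F_n+\|\cdot-v\|^2/(2\gamma)$. Let $\zeta^0$ be the unique minimizer of $Q$ on $\{t\ge0\}$, with second coordinate $s^0$.

Choose $I_{n+1}\subseteq I_n$ not containing $s^0$, and an affine function $\ell(s)$ which is positive at $s^0$ and negative on $I_{n+1}$. After scaling,
$$\ell(s)_+\le2^{-n-2}(s-s^*)^2\qquad(s\in\mathbb R,\ s^*\in I_{n+1}).$$
Put $F_{n+1}=F_n+(\ell(s)-\Lambda t)_+$ with $\Lambda$ large. Then (a) holds. The new term vanishes at the first $n$ answers, so these are unchanged.

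The new answer minimizes $Q+(\ell-\Lambda t)_+$. Testing at points slightly above $\zeta^0$ shows that the upper limit of the minimal values, as $\Lambda\to\infty$, is at most $Q(\zeta^0)$.

Suppose that the minimizers had $t\le0$ along a sequence $\Lambda\to\infty$. They are bounded, and so are their penalty terms. They therefore have a cluster point $\zeta\in V$, and
$$Q(\zeta)+\ell(s)_+\le Q(\zeta^0).$$
This forces $\zeta=\zeta^0$ and $\ell(s^0)\le0$, which is false. So (b) holds for large $\Lambda$.

Finally, take $s^*\in I_N$ and put
$$x^\pm=(\pm1,s^*,0),\qquad f^\pm(\zeta)=\max\Big\{F_N(\zeta),\ \tfrac12\big(\|P_V\zeta-x^\pm\|-\Lambda t\big)_+^2\Big\},$$
where $P_V$ is the projection onto $V$. For large $\Lambda$, both functions agree with $F_N$ at all $N$ answers. The algorithm thus returns the same $\hat x$ for both.

By (a), $f^\pm=\frac12\|\cdot-x^\pm\|^2$ on $V$. Since $f^\pm$ is continuous, the sum rule gives $\partial f^\pm+N_V=\mathrm{Id}-x^\pm+N_V$. Also $f^\pm(x^\pm)=0=\min f^\pm$. One of the two points $x^\pm$ has distance at least $1$ from $\hat x$. □

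By contrast, a single forward evaluation solves these problems exactly: $x=-P_V\alpha$ for any $\alpha\in A0$.

## 5 Discussion of the Results (for logicians)

Proof mining usually turns a uniqueness statement into a modulus of uniqueness and combines it with a rate of asymptotic regularity. For a sum there are two kinds of approximate zero:

- a point of $\operatorname{gra}C$ with small value;
- two nearby points, taken from the graphs of $A$ and $B$, whose values nearly cancel.

A modulus for $C$ concerns the first kind, while the Douglas–Rachford algorithm produces the second.

The bound $\xi$ used for sums in [13] connects the two kinds, as Theorem 3.1 makes explicit. In the Douglas–Rachford rate of [17] it is needed only at the zero, where it is absorbed into $d$. Proposition 3.3 and Theorem 4.7 show that this reduction is in general impossible when the modulus belongs to the sum. Theorem 4.2 shows that maximality of the sum cannot replace $\xi$ even in the qualitative convergence statement.

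At interior zeros, on the other hand, Theorem 2.2 eliminates $\xi$, although no bound $\xi$ follows from its data. This is possible because, apart from the iterates, Lemma 2.1 refers to $A$ and $B$ only through their monotonicity products, and these are majorized by those of the sum.
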